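\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\SO}{\mathcal{SO}_p}
\newcommand{\tA}{\widetilde A}
\newcommand{\vv}{\operatorname{vec}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}[1]{\langle #1\rangle}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Consistency of $\gamma$-ICA\\ via a One-Variable Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\gamma$-ICA is a robust method of independent component analysis. Its
main theoretical guarantee, due to Chen, Hung, Komori, Huang and
Eguchi, says that it is recovery consistent exactly when a certain
matrix $\Psi_\gamma$ is negative definite. In this article we give a
short proof. It differentiates one scalar function twice and applies
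one cancellation rule, and it needs no matrix derivatives, Hessian
tensor or Lagrange multipliers. The original statement leaves recovery
consistency informal and lists no regularity conditions. We take the
term to mean that the true mixing matrix is a nondegenerate local
maximizer, and we assume that one may differentiate under the
expectation, which is automatic for the working models used in
$\gamma$-ICA. Three examples show that the statement becomes false if
nondegeneracy, locality or regularity is dropped.

\medskip\noindent
{\bf Key words and phrases:} $\gamma$-divergence; independent component
analysis; local consistency; special orthogonal group.
\end{abstract}

\section{Introduction}

After whitening, the model of independent component analysis (ICA) is
\begin{equation}
Z=\tA S,\qquad \tA\in\SO,\qquad E(S)=0,\qquad {\rm cov}(S)=I_p,
\label{model}
\end{equation}
where the sources $S_1,\dots,S_p$ are independent and $\SO$ is the
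group of rotations of $\mathbb{R}^p$. Choose positive, twice
differentiable working densities $f_1,\dots,f_p$, which need not be
those of the sources, and put $f(s)=\prod_jf_j(s_j)$. Given $\gamma>0$
and independent copies $z_1,\dots,z_n$ of $Z$, the $\gamma$-ICA of Chen
et al.\ (2012, 2013) estimates $\tA$ by gradient ascent over $W\in\SO$.
Its sample and population objectives are
\[
\mathcal{L}_n(W)=\frac1n\sum_{i=1}^nf^\gamma(W^\top z_i)
\quad\text{and}\quad
\mathcal{L}(W)=E[f^\gamma(W^\top Z)].
\]
Theorem~1 of Chen et al.\ (2012) characterizes when the method
recovers the sources.

We begin with the related work. Most of it concerns the limit
$\gamma\to0$, which is maximum likelihood (MLE-ICA). Under a whiteness
constraint, stability conditions on pairs of sources go back to Cardoso
and Laheld (1996) and Cardoso (1998), and a sufficient condition on
single sources is Theorem~9.1 of Hyv\"arinen, Karhunen and Oja (2001).
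The unconstrained problem was treated by Amari, Chen and Cichocki
(1997), and a recent account is in Forr\'e (2026). Mihoko and Eguchi
(2002) carried that analysis over to the $\beta$-divergence. The
argument closest to ours is in Section~2 of Ablin, Cardoso and Gramfort
(2017). They expand the log-likelihood in exponential coordinates,
compute its four-index Hessian tensor, simplify the tensor by
independence, and restrict it to skew-symmetric matrices.

Our aim is a short proof for $\gamma>0$, where the objective is no
longer a sum over coordinates. We restrict to a single geodesic before
differentiating, and write the integrand as $e^{\gamma\ell(t)}$, with
$\ell$ the log-likelihood along the geodesic. The two matrices in the
criterion of Chen et al.\ are then the two terms of
\begin{equation}
(e^{\gamma\ell})''=e^{\gamma\ell}\{\gamma\ell''+\gamma^2(\ell')^2\}.
\label{chain}
\end{equation}
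No Hessian on $\mathbb{R}^{p\times p}$ is formed, and the square
$(\ell')^2$ is never expanded. Exponential coordinates and the removal
of cross terms by independence are standard, and we take them from the
work above. The text of Chen et al.\ (2012) from which we worked refers
to an appendix of proofs but does not include it, and we have not seen
the proof accompanying the journal version. We therefore cannot offer
a line-by-line comparison with that proof.

We use the following notation. The scores are $\phi_j=(\ln f_j)'$, and
$\phi(s)=(\phi_1(s_1),\dots,\phi_p(s_p))^\top$. The $e_j$ are the
coordinate vectors, norms are Euclidean, and $M<0$ (resp.\ $M\le0$)
means negative definite (resp.\ semidefinite). The operator $\vv$
stacks columns, and $K_p$ is the symmetric matrix with
$K_p\vv(M)=\vv(M^\top)$. The matrix $Q$ has columns $e_j\otimes e_k$,
$j<k$. Thus, for $v\in\mathbb{R}^{p(p-1)/2}$,
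\begin{equation}
(I_{p^2}-K_p)Qv=\vv(V),\label{skew}
\end{equation}
where $V$ always denotes the skew-symmetric matrix whose entries below
the diagonal are listed in $v$. Its $j$-th column is $V_j$. Finally,
\[
\wt{T}=E[f^\gamma(S)\,T]\quad\text{and}\quad G(v)=\mathcal{L}(\tA e^V).
\]

Section~2 states the theorem and two consequences, Section~3 gives the
examples, and Section~4 concludes. Proofs are collected in the
Appendix, whose first part is the complete proof of the theorem.

\section{Consistency of $\bm\gamma$-ICA}

\subsection{Recovery consistency}

Chen et al.\ describe recovery consistency in words, as the ability to
recover all the sources. We call $\gamma$-ICA \textit{recovery
consistent} if $\tA$ is a nondegenerate local maximizer of
$\mathcal{L}$, that is, if for some $c>0$
\begin{equation}
\mathcal{L}(W)\le\mathcal{L}(\tA)-c\|W-\tA\|^2
\quad\text{for all $W\in\SO$ near $\tA$}.\label{def}
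\end{equation}
We also spell out the regularity that their statement leaves implicit.
\begin{enumerate}
\item[(R)] The expectations in (\ref{moments}) below are finite, $G$ is
twice differentiable at $0$, and the first two derivatives of
$t\mapsto G(tv)$ at $t=0$ may be taken under the expectation.
\end{enumerate}
Section~3 shows why these conventions are needed.

\subsection{The necessary and sufficient condition}

Following Chen et al., define
\begin{equation}
d_j=\wt{\phi_j(S_j)S_j},\quad u_{jk}=\wt{\phi_j'(S_j)S_k^2},\quad
\Psi_{(2)}=\wt{\phi(S)\phi(S)^\top\otimes SS^\top}.\label{moments}
\end{equation}
With $D=\diag(d_1,\dots,d_p)$ and $U_j=\diag(u_{j1},\dots,u_{jp})$, let
\begin{align*}
\Psi_{(1)}&=\textstyle\sum_j(e_je_j^\top\otimes U_j)-D\otimes I_p,\\
\Psi_\gamma&=Q^\top(I_{p^2}-K_p)\{\gamma\Psi_{(1)}+\gamma^2\Psi_{(2)}\}
(I_{p^2}-K_p)Q.
\end{align*}

\begin{thm}[Chen et al., 2012]\label{thm.main}
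Fix $\gamma>0$. Assume model~(\ref{model}), condition~(R), and
\begin{enumerate}
\item[(A)] $E[f_j^\gamma(S_j)S_j]=0$ for $j=1,\dots,p$.
\end{enumerate}
Then $\gamma$-ICA is recovery consistent if and only if
$\Psi_\gamma<0$. Moreover, if $\tA$ is a local maximizer of
$\mathcal{L}$, possibly degenerate, then $\Psi_\gamma\le0$.
\end{thm}

The original statement assumes (A) throughout an interval
$\Gamma=(0,\tau]$. It follows by applying Theorem~\ref{thm.main} at
each $\gamma\in\Gamma$. Condition~(R) can be checked from the working
densities alone.

\begin{prop}\label{prop.reg}
Under model~(\ref{model}), condition~(R) follows from
\begin{enumerate}
\item[(R$^*$)] each $f_j$ is $C^2$, and
$f_j^\gamma(1+\phi_j^2+|\phi_j'|)$ is bounded.
\end{enumerate}
\end{prop}

Both working models of Chen et al., $f_j(s)\propto\exp(-cs^4)$ and
$f_j(s)\propto1/\cosh(cs)$, satisfy (R$^*$) for every $\gamma>0$,
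because $f_j$ decays at least exponentially while $\phi_j$ and
$\phi_j'$ grow at most polynomially. For these models, (R) places no
restriction on the sources.

\subsection{Two consequences}

The first consequence transfers the theorem to the sample objective.

\begin{cor}\label{cor.sample}
Assume model~(\ref{model}), (A) and (R$^*$).
\begin{enumerate}
\item[(i)] If $\Psi_\gamma<0$, then $\tA$ has a compact neighborhood
$N$ such that, almost surely, every sequence of maximizers of
$\mathcal{L}_n$ over $N$ converges to $\tA$.
\item[(ii)] If $\Psi_\gamma$ has a positive eigenvalue, then $\tA$ has
a neighborhood which, almost surely, contains no local maximizer of
$\mathcal{L}_n$ for all large $n$.
\end{enumerate}
\end{cor}

\begin{rmk}
Instead of (\ref{def}), one might ask only that $\tA$ be a local
maximizer of $\mathcal{L}$, or that it be an almost sure limit of local
maximizers of $\mathcal{L}_n$. Under (A) and (R$^*$), the three notions
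agree unless the largest eigenvalue of $\Psi_\gamma$ is exactly zero.
Section~3.1 shows that in this boundary case the two weaker notions can
hold, so neither is equivalent to $\Psi_\gamma<0$.
\end{rmk}

The second consequence expresses the criterion through one-dimensional
moments. Let $E_\gamma(T)=\wt{T}/\wt{1}$, with variance $\var_\gamma$.
Abbreviating $\phi_j(S_j)$ to $\phi_j$, put
\begin{gather*}
\sigma_j^2=E_\gamma(S_j^2),\qquad m_j=E_\gamma(\phi_j),\qquad
b_j=E_\gamma(\phi_jS_j),\\
a_j=E_\gamma(\phi_j')+\gamma\var_\gamma(\phi_j),\qquad
\kappa_{jk}=b_j+b_k+2\gamma b_jb_k-a_j\sigma_k^2-a_k\sigma_j^2 .
\end{gather*}

\begin{cor}\label{cor.pair}
Assume model~(\ref{model}), (A) and (R$^*$), and let
$m=(m_1,\dots,m_p)^\top$. Then
\begin{equation}
\frac{v^\top\Psi_\gamma v}{\gamma\wt{1}}
=-\sum_{j<k}\kappa_{jk}V_{kj}^2+\gamma\sum_k\sigma_k^2(Vm)_k^2.
\label{pair}
\end{equation}
Hence recovery consistency requires $\kappa_{jk}>0$ for all $j<k$. This
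is also sufficient when $m=0$, in particular when the sources are
symmetric and the $f_j$ are even.
\end{cor}

Here $\gamma$ need not be small, in contrast with Corollary~2 of Chen
et al.\ (2012). At $\gamma=0$, the inequality $\kappa_{jk}>0$ is the
known pairwise condition
$E(\phi_jS_j-\phi_j')+E(\phi_kS_k-\phi_k')>0$ for MLE-ICA.

\section{Examples}

Let $p=2$ and $\tA=I_2$, so that $e^V$ is the rotation through the
angle $v$. Let each source take the values $\pm1$ with equal
probability, and let
\[
f_1(s)=f_2(s)\propto\exp\{q(s^2-1)\},
\]
where $q$ is an even polynomial with $q(0)=0$ and negative leading
coefficient. Then (A) and (R$^*$) hold for every $\gamma>0$. The vector
$Y=(e^V)^\top S$ satisfies $Y_1^2-1=1-Y_2^2=S_1S_2\sin2v$. Hence, for
every sample,
\[
\mathcal{L}_n(e^V)=G(v)=\wt{1}\exp\{2\gamma q(\sin2v)\},
\]
and by (\ref{taylor}) in the Appendix,
$\Psi_\gamma=G''(0)=8\gamma\wt{1}q''(0)$. The sources are recovered, up
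to order and sign, exactly when $\sin2v=0$.

\subsection{A degenerate maximum}

Take $q(x)=-x^4$. Every maximizer of $\mathcal{L}_n$ or $\mathcal{L}$
recovers the sources without error, and yet $\Psi_\gamma=0$. So the
``only if'' part is false when degenerate maxima count as consistent.

\subsection{A spurious global maximum}

Take $q(x)=-x^2+3x^4-x^6$. Then $\Psi_\gamma<0$. Since $q(1)>q(0)$, no
global maximizer recovers the sources. So the ``if'' part is false for
global maximization. Spurious maxima are also known for MLE-ICA (Ge and
Ma, 2010).

\subsection{An irregular working model}

Fix $\gamma$ and start from the example of Section~3.2. Mix the law of
each source, with weight $\varepsilon$, with a symmetric law on the
integers that has unit variance and charges every integer. Condition~(A)
still holds. As $\Psi_\gamma$ is a polynomial in $\varepsilon$, we can
fix $\varepsilon>0$ with $\Psi_\gamma<0$.

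For $r=1,2,\dots$, the atom $S=(r,0)^\top$ and the angle $v=1/r$ give
$Y_1=r\cos(1/r)\in(r-1,r)$. Add to $f_1$ a smooth nonnegative bump of
mass $2^{-r}$ with compact support in $(r-1,r)$, so tall at this point
that the atom contributes more than $r$ to $G(1/r)$. After adding all
the bumps, halve $f_1$ to make it a density again. Near each integer
$f_1$ has changed only by a constant factor, so (A), $G(0)<\infty$ and
$\Psi_\gamma<0$ persist. But $G(1/r)\ge2^{-\gamma}r$, so $\tA$ is not a
local maximizer. Thus (R) cannot simply be omitted, even for smooth
$f_j$.

\section{Conclusions}

The consistency criterion for $\gamma$-ICA is the second derivative
test applied to (\ref{chain}), with condition~(A) removing the cross
terms. The criterion is local, and like the original theorem it
concerns exactly whitened data. Conditions for global recovery, and the
effect of estimating the whitening matrix, are not treated here.

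\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm.main}}

The weight $f^\gamma(S)$ is a product of independent factors.
Integrating over $S_k$ first and using (A), we get $\wt{S_kh(S)}=0$
whenever $h$ does not involve $S_k$ and the expectation exists.
Therefore
\begin{equation}
\wt{\phi_j(S_j)S}=d_je_j\quad\text{and}\quad
\wt{\phi_j'(S_j)SS^\top}=U_j.\label{cancel}
\end{equation}
These expectations exist by (R), since
$2|\phi_jS_k|\le1+\phi_j^2S_k^2$ and $2|S_kS_l|\le S_k^2+S_l^2$.

Fix $v$. Put $Y(t)=(\tA e^{tV})^\top Z=e^{tV^\top}S$ and
$\ell(t)=\sum_j\ln f_j(Y_j(t))$, so that
$G(tv)=E[e^{\gamma\ell(t)}]$. Since $Y_j'(0)=V_j^\top S$ and
$Y''(0)=V^2S$,
\begin{align*}
\ell'(0)&=\sum_j\phi_j(S_j)\,V_j^\top S=\{\phi(S)\otimes S\}^\top\vv(V),\\
\ell''(0)&=\sum_j\left\{\phi_j'(S_j)(V_j^\top S)^2+\phi_j(S_j)(V^2S)_j\right\}.
\end{align*}
Skew-symmetry gives $V_{jj}=0$ and $(V^2)_{jj}=-V_j^\top V_j$. The
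matrix $\Psi_{(1)}$ is block diagonal with blocks $U_j-d_jI_p$. So
(\ref{cancel}) and the definition of $\Psi_{(2)}$ give
\begin{align*}
\wt{\ell'(0)}&=\textstyle\sum_jd_jV_{jj}=0,\\
\wt{\ell''(0)}&=\textstyle\sum_jV_j^\top(U_j-d_jI_p)V_j
=\vv(V)^\top\Psi_{(1)}\vv(V),\\
\wt{\ell'(0)^2}&=\vv(V)^\top\Psi_{(2)}\vv(V).
\end{align*}
By (R), (\ref{chain}) and (\ref{skew}), the first two derivatives of
$G(tv)$ at $t=0$ are $0$ and $v^\top\Psi_\gamma v$. Taylor's theorem
yields
\begin{equation}
G(v)=G(0)+\tfrac12v^\top\Psi_\gamma v+o(\|v\|^2).\label{taylor}
\end{equation}

The map $v\mapsto\tA e^V$ is a smooth chart of $\SO$ at $\tA$. Hence
(\ref{def}) is equivalent to $G(v)\le G(0)-c'\|v\|^2$ near $0$ for some
$c'>0$. If $\Psi_\gamma<0$, this follows from (\ref{taylor}).
Conversely, suppose it holds with some $c'\ge0$. Replacing $v$ by $tv$
in (\ref{taylor}) and letting $t\to0$ gives
$v^\top\Psi_\gamma v\le-2c'\|v\|^2$ for all $v$. Thus $\Psi_\gamma<0$
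if $c'>0$, and $\Psi_\gamma\le0$ if $c'=0$. \qed

\subsection{Proof of Proposition~\ref{prop.reg}}

Under (R$^*$), each $f_j^\gamma$ has bounded continuous derivatives of
orders $0$, $1$ and $2$, and hence so does $f^\gamma$. For $v$ in a
bounded set, $f^\gamma(e^{V^\top}S)$ and its first two derivatives in
$v$ are therefore bounded by a constant times $1+\|S\|^2$. The same
holds for the integrands in (\ref{moments}). Since $E\|S\|^2=p$,
dominated convergence shows that $G$ is $C^2$ and that (R) holds. \qed

\subsection{Proof of Corollary~\ref{cor.sample}}

We use the uniform strong law (Jennrich, 1969, Theorem~2). It states
that if $h(v,s)$ is measurable in $s$, continuous in $v$ on a compact
Euclidean set, and $E\sup_v|h(v,S)|<\infty$, then almost surely its
sample means converge to $E[h(v,S)]$ uniformly in $v$. Put
$G_n(v)=\mathcal{L}_n(\tA e^V)$. By the bounds in A.2, almost surely
$G_n\to G$ and $\nabla^2G_n\to\nabla^2G$ uniformly on any closed ball
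$B$ about $0$.

(i) By Theorem~\ref{thm.main}, $G(v)\le G(0)-c'\|v\|^2$ on a small ball
$B$, with $c'>0$. Any maximizer $v_n$ of $G_n$ on $B$ satisfies
\[
c'\|v_n\|^2\le G(0)-G(v_n)\le2\sup_B|G_n-G|\to0.
\]
Take $N$ to be the image of $B$ in $\SO$.

(ii) Choose $w$ with $w^\top\Psi_\gamma w>0$. By (\ref{taylor}) and
continuity, $w^\top(\nabla^2G)w>0$ on a small ball $B$. For large $n$
the same is true of $G_n$, which then has no local maximizer in the
interior of $B$. \qed

\subsection{Proof of Corollary~\ref{cor.pair}}

Under $E_\gamma$ the sources are independent and, by (A), centered. By
A.1, the left side of (\ref{pair}) equals
$E_\gamma[\ell''(0)]+\gamma E_\gamma[\ell'(0)^2]$, and
\[
E_\gamma[\ell''(0)]=\sum_{j\ne k}V_{kj}^2\{\sigma_k^2E_\gamma(\phi_j')-b_j\}.
\]
With $T_{jk}=S_k(\phi_j-m_j)-S_j(\phi_k-m_k)$, we have
\[
\ell'(0)=\sum_k(Vm)_kS_k+\sum_{j<k}V_{kj}T_{jk}.
\]
The variables $S_k$ and $T_{jk}$ involve distinct sets of coordinates,
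and each integrates to zero in any one of its coordinates. They are
therefore orthogonal under $E_\gamma$, as in the decomposition of
Hoeffding (1948). Since
\[
E_\gamma(T_{jk}^2)=\sigma_k^2\var_\gamma(\phi_j)
+\sigma_j^2\var_\gamma(\phi_k)-2b_jb_k,
\]
collecting terms gives (\ref{pair}). Its last sum is nonnegative and
vanishes when $m=0$, so Theorem~\ref{thm.main} gives the remaining
assertions. For symmetric sources and even $f_j$, each $\phi_j$ is odd,
and so $m=0$. \qed

\begin{center}
\textbf{\Large References}
\end{center}

\begin{description}
\item Ablin, P., Cardoso, J.-F. and Gramfort, A. (2017). Faster ICA
under orthogonal constraint. arXiv:1711.10873.

\item Amari, S., Chen, T. and Cichocki, A. (1997). Stability analysis
of learning algorithms for blind source separation. {\it Neural
Networks}, 10, 1345--1351.

\item Cardoso, J.-F. (1998). On the stability of some source separation
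algorithms. {\it Proceedings of the IEEE Workshop on Neural Networks
for Signal Processing}, 13--22.

\item Cardoso, J.-F. and Laheld, B. H. (1996). Equivariant adaptive
source separation. {\it IEEE Transactions on Signal Processing}, 44,
3017--3030.

\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S.
(2012). Robust independent component analysis via minimum divergence
estimation. arXiv:1210.5578.

\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S.
(2013). Robust independent component analysis via minimum
$\gamma$-divergence estimation. {\it IEEE Journal of Selected Topics in
Signal Processing}, 7, 614--624.

\item Forr\'e, P. (2026). Foundations of independent component
analysis. arXiv:2608.13229.

\item Ge, F. and Ma, J. (2010). Spurious solution of the maximum
likelihood approach to ICA. {\it IEEE Signal Processing Letters}, 17,
655--658.

\item Hoeffding, W. (1948). A class of statistics with asymptotically
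normal distribution. {\it Annals of Mathematical Statistics}, 19,
293--325.

\item Hyv\"arinen, A., Karhunen, J. and Oja, E. (2001). {\it
Independent Component Analysis}. Wiley, New York.

\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least
squares estimators. {\it Annals of Mathematical Statistics}, 40,
633--643.

\item Mihoko, M. and Eguchi, S. (2002). Robust blind source separation
by beta divergence. {\it Neural Computation}, 14, 1859--1886.
\end{description}

\end{document}
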